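# Learning from positive data without knowing the distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muggleton showed that a Bayesian learner can reach arbitrarily low expected error from positive examples alone, provided that it is given the distribution over instances. When that distribution is withheld, worst-case theory rules out even the learning of half-planes. Here it is shown that a prior over targets is enough. For every hypothesis space of finite VC dimension, and every prior, a single learner succeeds under all instance distributions. It uses no negative examples, no unlabelled examples and no reference distribution. The sample size depends only on the dimension, the accuracy and a lower bound on the probability of a positive instance. Neither finite dimension nor this lower bound can be dropped. The result extends to partial hypotheses and to distributions which vary smoothly with the target. In that setting the number of examples required is shown to be doubly exponential in the dimension. For Muggleton's own prior, the optimal error over arbitrary hypothesis spaces is of order $m^{-1/2}$ after $m$ examples.

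## 1 Introduction

Since Gold [7], the central difficulty in learning from positive examples has been over-generalisation: no positive example refutes an hypothesis which is too large. Muggleton [16] overcame this within a Bayesian framework. After $m$ examples, the posterior probability of a consistent hypothesis $H$ is proportional to its prior probability times $D_X(H)^{-m}$, where $D_X$ is the distribution over instances. Large hypotheses are therefore penalised.

To compute the penalty, however, the learner must know $D_X$, including the part of it which lies outside the target and is never observed. A child would need to know the frequencies of ungrammatical sentences. Muggleton identified access to $D_X$ and knowledge of the prior as the two strong assumptions of his approach.

Worst-case results suggest that some access to $D_X$ is unavoidable. Without it, a class is learnable only if its finite intersections have finite VC dimension [17, 6, 19, 10]. Lee, Mehrotra and Zampetakis [13] recently showed that all VC classes become learnable if the learner can sample from a reference distribution which dominates $D_X$.

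In this paper it is shown that, once the target is drawn from a prior, **every VC class is learnable from positive examples with no access to $D_X$ or to any substitute for it**. The bound is the same for all priors. The learner uses the prior to decide which absences from the data are significant.

Section 2 sets out the framework, and Section 3 derives the tests from which the learner is built. The upper bound and the resulting characterisation of learnability appear in Section 4. Section 5 gives three lower bounds. Related work and open questions are discussed in Section 6. The main proofs are collected in Appendix A.

## 2 Bayes' framework with an unknown distribution

Let $X$ be a countable instance space. An hypothesis is a pair $H=(H^+,H^-)$ of disjoint subsets of $X$. It is *total* if $H^+\cup H^-=X$, and is then identified with $H^+$. Partial hypotheses [2] are also allowed. Examples are half-spaces with a margin, and grammars which rule only on clear cases.

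A space $\mathcal H$ of hypotheses *shatters* $S\subseteq X$ if for every $I\subseteq S$ some $H\in\mathcal H$ has $I\subseteq H^+$ and $S\setminus I\subseteq H^-$. Its VC dimension is the supremum of the sizes of finite shattered sets.

The prior $\pi$ is any probability measure on $\mathcal H$ for which the sets

$$P_x=\{T:x\in T^+\},\qquad N_x=\{T:x\in T^-\}$$

are measurable. It need not be discrete.

A *teacher* assigns, measurably, a distribution $D_T$ over $X$ to each target $T$. The *generality* of $T$ is $g(T)=D_T(T^+)$. The target is drawn from $\pi$, and examples $E=\langle x_1,\dots,x_m\rangle$ are drawn independently from $Q_T=D_T(\cdot\mid T^+)$. The learner returns a set $L(E)\subseteq X$, which need not belong to $\mathcal H$. Its error is

$$\mathrm{Error}=D_T(T^+\setminus L(E))+D_T(T^-\cap L(E)).$$

The two terms are the errors of omission and commission. The expectation of their sum over $T$ and $E$ is written $EE(m)$. If $g(T)=0$, no examples are given and the learner returns the empty set.

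The learner is given $\pi$ but not the teacher, who may be chosen with full knowledge of the learner. Two kinds of teacher are considered.

**Independent teachers.** Here $D_T=D_X$ for all $T$. This is the framework of [16], with $D_X$ withheld.

**Smooth teachers.** Let $\mu$ be a distribution over $X$ and $0<\sigma\le1$. A target is *$(\mu,\sigma)$-smooth* if $g(T)>0$ and

$$D_T(x)\le\mu(x)/\sigma,\qquad Q_T(x)\le\mu(x)/\sigma\qquad\text{for all }x.$$

A teacher is *$\sigma$-smooth* if one $\mu$ makes every target $(\mu,\sigma)$-smooth. This is the kind of domination used in [13], but here the learner has no access to $\mu$.

For an independent teacher, every target with $g(T)\ge\sigma$ is $(D_X,\sigma)$-smooth.

## 3 Tests of absence

A *test* is a triple $(A,B,n)$, where $A\subseteq X$, $B\subseteq\mathcal H$ is measurable, $n\in\{1,\dots,m\}$, and

$$\pi(B\cap P_x)\le 1/n^2\qquad\text{for all }x\in A. \tag{1}$$

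The test *fires* if none of the first $n$ examples lies in $A$. It *covers* the pairs $(x,T)\in A\times B$. Condition (1) refers only to the prior.

A *system* $\mathcal S$ is a finite set of tests. The learner $L_{\mathcal S}$ rejects the set $A$ of every test which fires, and accepts all other instances. Define

$$c(\mathcal S)=\sum_{(A,B,n)\in\mathcal S}\frac1n,\qquad u_{\mathcal S}(x)=\pi\{T\in N_x:\text{no test in }\mathcal S\text{ covers }(x,T)\}.$$

These two quantities bound the error for every teacher.

Consider omission first. For any target, the expected omission caused by one test is at most $Q_T(A)(1-Q_T(A))^n\le1/n$. The total is at most $c(\mathcal S)$.

Now let $G$ be the set of $(\mu,\sigma)$-smooth targets, and suppose that $T\in G$ and that $x\in T^-$ is accepted. Uncovered pairs $(x,T)$ contribute at most $\sum_x\mu(x)u_{\mathcal S}(x)/\sigma$ to the expected error. If the pair is covered, then some test with $T\in B$ has failed to fire. For a given test, the probability that $T\in B\cap G$ and the test fails to fire is at most

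$$n\sum_{x\in A}\mathbb E\big[\mathbf 1_{B\cap G}(T)\,Q_T(x)\big]\le n\sum_{x\in A}\frac{\mu(x)}{\sigma}\,\pi(B\cap P_x)\le\frac1{\sigma n}.$$

Adding the three contributions gives

$$\mathbb E\big[\mathrm{Error}\cdot\mathbf 1_G(T)\big]\le\frac1\sigma\Big(2c(\mathcal S)+\sum_x\mu(x)u_{\mathcal S}(x)\Big). \tag{2}$$

It remains to cover most negative pairs at low cost. The difficulty is that a cheap test has large $n$, and then (1) may force it to cover very little. The following lemma uses $d+1$ scales of $n$, each roughly the square of the last. If no worthwhile test exists at any of them, then $d+1$ instances are shattered. Throughout, put

$$\kappa=3(d+2)2^d.$$

**Lemma 1 Covering by tests.** *Let $\mathcal H$ have VC dimension at most $d$, and let $k$ be a positive integer with $(2k)^\kappa\le m$. For every prior and every distribution $\nu$ over $X$ there is a system $\mathcal S$ with $c(\mathcal S)\le1/k$ and $\sum_x\nu(x)u_{\mathcal S}(x)\le1/k$.*

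**Proof.** See Appendix A.1. □

This system depends on $\nu$. Since (2) is linear in $\mu$, the minimax theorem removes the dependence.

## 4 Analysis of expected error

**Theorem 1 Expected error with an unknown distribution.** *Let $\mathcal H$ have VC dimension at most $d$. For every prior $\pi$ and every $m\ge1$ there is a deterministic learner such that, simultaneously for all teachers, all $\mu$ and all $\sigma$,*

$$\mathbb E\big[\mathrm{Error}\cdot\mathbf 1\{T\text{ is }(\mu,\sigma)\text{-smooth}\}\big]\le\frac{14}{\sigma\,m^{1/\kappa}}.$$

*In particular, $EE(m)\le\epsilon$ for every $\sigma$-smooth teacher once $m\ge(14/(\sigma\epsilon))^\kappa$. For every independent teacher and every $\alpha\in(0,1]$,*

$$EE(m)\le\frac{14}{\alpha\,m^{1/\kappa}}+\pi\{T:g(T)<\alpha\}.$$

**Proof.** See Appendix A.2. □

A single bit of side information removes the last term. Suppose that the learner is told whether $g(T)<\alpha$, and returns the empty set if so. Its error in that case is below $\alpha$. Taking $\alpha=4m^{-1/(2\kappa)}$ gives

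$$EE(m)\le8\,m^{-1/(2\kappa)} \tag{3}$$

for every prior and every $D_X$, with no condition on generality.

The prior need only be approximately right. If targets are really drawn from some $\pi'\le\pi/\rho$, the first bound of Theorem 1 is multiplied by at most $1/\rho$. For instance, one learner handles half-spaces whose weights are drawn from any bounded density on the sphere, under any distribution over rational points.

Call $\mathcal H$ *learnable without $D_X$* if for all $\epsilon,\alpha>0$ there is an $m$ with the following property. For every prior, some learner has $EE(m)\le\epsilon$ against all independent teachers for which $g(T)\ge\alpha$ almost surely.

**Corollary 1 Characterisation.** *$\mathcal H$ is learnable without $D_X$ if and only if its VC dimension is finite.*

**Proof.** Sufficiency is Theorem 1. Conversely, suppose that $z_0,\dots,z_{2m}$ are shattered. Choose a prior which makes $z_0$ positive and labels the rest by independent fair coins. Let $D_X$ give mass $1/2$ to $z_0$ and $1/(4m)$ to each other point. Then $g(T)\ge1/2$.

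Even if the learner were told the number $j$ of positive points among $z_1,\dots,z_{2m}$, the labels of the unseen points would be exchangeable. Now give the learner only $\lfloor m/2\rfloor$ examples. With probability tending to one as $m$ grows, $3m/4\le j\le5m/4$. In that case at least $m/4$ unseen points carry each label, so the conditional expected error is at least $1/16$. If the dimension is infinite, $m$ is arbitrary, and no sample size achieves error $1/20$. □

Thus, on average over the prior, positive examples suffice for exactly the spaces which are PAC-learnable from positive and negative examples.

## 5 Lower bounds

All bounds in this section hold for randomised learners.

### 5.1 Dependence on the dimension

With labelled examples, a sample size linear in $d$ suffices, even for partial hypotheses [2]. The sample size in Theorem 1 is doubly exponential in $d$. In the generality of that theorem, this is unavoidable.

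**Theorem 2 Doubly exponential lower bound.** *There are constants $c,c_0,d_0>0$ with the following property. Let $d\ge d_0$, and let $\sigma,\epsilon\in(0,1/5]$ satisfy $\sigma\epsilon\le c_0$. There are a finite space of partial hypotheses of VC dimension at most $d$ and a prior such that, whenever*

$$m\le\Big(\frac1{\sigma\epsilon}\Big)^{2^{cd/\ln d}},$$

*every learner has $EE(m)>\epsilon$ against some $\sigma$-smooth teacher for which all targets have $g(T)\ge1/2$.*

*For sufficiently small $\gamma$, the same holds for half-spaces with margin $\gamma$ in a unit ball of sufficiently high dimension, with $c\gamma^{-1/3}$ in place of $cd/\ln d$.*

**Proof.** See Appendix A.3. □

Theorems 1 and 2 determine the worst-case sample size for smooth teachers as $(\sigma\epsilon)^{-2^{\tilde\Theta(d)}}$, where $\tilde\Theta$ hides a factor of $\ln d$.

### 5.2 Dependence on generality

Targets of low generality may appear harmless, since the empty set approximates them. The learner, however, cannot recognise them. The bit of side information used in (3) is necessary, even for total hypotheses and independent teachers.

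**Theorem 3 Necessity of a condition on generality.** *For every $m$ there are a finite space of total hypotheses, of VC dimension at most $19$, and a prior such that every learner has $EE(m)\ge1/25$ against some independent teacher.*

**Proof.** See Appendix A.4. □

### 5.3 Representation independent bounds

The bounds in [16] depend only on the prior probabilities, and not on the hypotheses which carry them. With $D_X$ withheld, the best bound of this kind can be found to within a constant factor.

**Theorem 4 Expected error in terms of prior probabilities.** *Let $p_1\ge p_2\ge\cdots$ be a finite or infinite sequence of positive numbers with sum $1$, and let*

$$\Phi(m)=\sum_{i\ge2}\min(p_i,1/m).$$

*For any total hypotheses $H_i$ with prior probabilities $p_i$, some learner has $EE(m)\le\Phi(m)$ against every teacher. For a suitable choice of the $H_i$, every learner has $EE(m)\ge\Phi(m)/300$ against some independent teacher for which all generalities lie in $[1/4,1/2]$.*

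**Proof.** See Appendix A.5. □

For Muggleton's prior, $p_i\propto i^{-2}$, the optimal rate is therefore $\Theta(m^{-1/2})$. His bound with $D_X$ given is $O((\ln m)/m)$.

The uniform prior on $2^d$ hypotheses shows that $(2^d-1)/(300\epsilon)$ examples can be necessary when $\epsilon<1/600$. An exponential dependence on $d$ thus persists for total hypotheses and independent teachers.

## 6 Conclusion

The distribution-free theory of positive examples is due to Natarajan [17], Geréb-Graus [6], Shvaytser [19] and Kivinen [10]. Ben-David et al. [3] review it and settle the case of proper learners. Positive results beyond its limits have used a known distribution [16], a parametric family of distributions [11, 12], unlabelled examples [15], or samples from a reference distribution [13]. Those results need far fewer examples than Theorem 1, and several hold for every target. Theorem 1 averages over targets, and in return needs none of these resources. It is a positive-only counterpart to the bounds of Haussler, Kearns and Schapire [9], which also hold uniformly over priors on a VC class. Unknown reference distributions have been treated, for labelled data, by Block, Rakhlin and Shetty [4].

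The closest ancestor of Lemma 1 is the theorem of Adams and Nobel [1] that VC classes have finite bracketing numbers. Applied to the sets $P_x$ of a total class, it gives finitely many tests for which the left side of (1) is zero. Their number depends on the prior, and bracketing numbers cannot be bounded in terms of the dimension (see [20]). Regularity partitions for VC classes [14] are bounded uniformly, but the guaranteed number of parts exceeds the reciprocal of the error, which is the wrong relation for (2).

The complementary choices in the proof of Theorem 2 resemble Bollobás's set pairs [5]. The learner in Theorem 4 is the familiar closure algorithm [17]. The product distributions in its lower bound are similar to those of Golovnev, Pál and Szörényi [8].

Two questions remain open. First, Theorem 2 uses both partial hypotheses and a teacher whose distribution varies with the target. If either is disallowed, the results here leave a gap between single and double exponential dependence on $d$. Second, the learner of Theorem 1 is obtained by a minimax argument, and no efficient implementation is claimed.

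Of the two kinds of advance knowledge assumed in [16], then, only the prior is indispensable for learning targets of non-negligible generality. Knowledge of the distribution can save exponentially many examples, but the VC classes are all learnable without it.

## A Proofs

Write $[n]=\{1,\dots,n\}$.

### A.1 Proof of Lemma 1

Start with the empty system. At each stage let $R$ be the set of uncovered pairs $(x,T)$ with $x\in T^-$. While some test satisfies

$$(\nu\times\pi)\big(R\cap(A\times B)\big)\ge k/n,$$

add it to the system. Each step removes measure at least $k/m$ from $R$, so the process stops. The removed sets are disjoint, so $c(\mathcal S)\le1/k$.

Now let $R$ be the final uncovered set, and put $R_x=\{T:(x,T)\in R\}$. Suppose, for a contradiction, that $(\nu\times\pi)(R)>1/k$. Put $s=d+1$ and $K=(2k)^{s+1}$, and define

$$\beta_0=1/K,\qquad n_i=K^{3\cdot2^{i-1}-1},\qquad\beta_i=n_i^{-2}\qquad(1\le i\le s).$$

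The $\beta_i$ decrease, $n_i\beta_{i-1}=K$, and $n_s\le(2k)^\kappa\le m$.

For any measurable $B$ and $1\le i\le s$, let $A=\{x:\pi(B\cap P_x)\le\beta_i\}$. Then $(A,B,n_i)$ is a test. Since the process has stopped, $\sum_{x\in A}\nu(x)\pi(B\cap R_x)<k/n_i$. Markov's inequality gives

$$\nu\{x:\pi(B\cap R_x)\ge\beta_{i-1}\text{ and }\pi(B\cap P_x)\le\beta_i\}\le\frac kK=\frac{k^{-s}}{2^{s+1}}. \tag{4}$$

Draw $x_1,\dots,x_s$ independently from $\nu$. For $0\le i\le s$ and $z\in\{+,-\}^i$, let

$$B_z=\{T:\ x_l\in T^{z_l}\text{ for }l\le i,\ \ T\in R_{x_l}\text{ for }l>i\}.$$

For the empty sequence, Jensen's inequality gives

$$\mathbb E\,\pi(B_\emptyset)=\int\nu\{x:(x,T)\in R\}^s\,d\pi(T)>k^{-s}.$$

As $\pi(B_\emptyset)\le1$ and $\beta_0\le k^{-s}/2$, it follows that $\pi(B_\emptyset)\ge\beta_0$ with probability greater than $k^{-s}/2$.

Call a sequence $z$ of length $i<s$ *bad* if $\pi(B_z)\ge\beta_i$ and $\pi(B_{z+})\le\beta_{i+1}$. Let $B$ be defined like $B_z$, but without the condition on $x_{i+1}$. Then $B$ does not depend on $x_{i+1}$, and

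$$B_z=B\cap R_{x_{i+1}},\qquad B_{z+}=B\cap P_{x_{i+1}}.$$

Conditioning on the other instances and applying (4) shows that $z$ is bad with probability at most $k^{-s}/2^{s+1}$. There are fewer than $2^s$ such sequences. Hence there is a choice of $x_1,\dots,x_s$ for which $\pi(B_\emptyset)\ge\beta_0$ and no sequence is bad.

For this choice, $\pi(B_z)\ge\beta_{|z|}$ for every $z$, by induction on length. The step from $z$ to $z+$ holds because $z$ is not bad. The step to $z-$ holds because $B_{z-}\supseteq B_z$. Thus $B_z$ is non-empty for all $z\in\{+,-\}^s$. The $x_i$ are therefore distinct and shattered, contrary to $s>d$. □

### A.2 Proof of Theorem 1

The bound is trivial unless $m^{1/\kappa}\ge14$. In that case put $k=\lfloor m^{1/\kappa}/2\rfloor$, so that $k\ge\frac37m^{1/\kappa}$.

Let $X_1\subseteq X_2\subseteq\cdots$ be non-empty finite sets with union $X$. Let $U_l$ be the closed convex hull of the vectors $(u_{\mathcal S}(x))_{x\in X_l}$ with $c(\mathcal S)\le1/k$. This set is compact. By the minimax theorem and Lemma 1,

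$$\min_{u\in U_l}\ \max_{x\in X_l}u(x)=\max_\nu\ \min_{u\in U_l}\sum_x\nu(x)u(x)\le\frac1k,$$

where $\nu$ ranges over distributions on $X_l$. So there is a finitely supported random system $\mathcal S_l$, always of cost at most $1/k$, with $\mathbb E\,u_{\mathcal S_l}(x)\le1/k+1/l$ for all $x\in X_l$.

Let $h_l(E,x)$ be the probability that $L_{\mathcal S_l}$ accepts $x$ given $E$. Since $X^{m+1}$ is countable, a subsequence of the $h_l$ converges pointwise to a function $h$. Nothing so far depends on the teacher, on $\mu$ or on $\sigma$.

Now fix these three. By (2), the randomised learner with acceptance probabilities $h_l$ has expected error on smooth targets at most

$$\frac1\sigma\Big(\frac3k+\frac1l+\mu(X\setminus X_l)\Big).$$

By bounded convergence, the corresponding error for $h$ is at most $3/(\sigma k)$.

Define $L(E)=\{x:h(E,x)\ge1/2\}$. Wherever $L$ errs, $h$ errs with probability at least $1/2$. The expected error of $L$ on smooth targets is therefore at most $6/(\sigma k)\le14/(\sigma m^{1/\kappa})$. For an independent teacher, take $\mu=D_X$ and $\sigma=\alpha$, and bound the error on the remaining targets by $1$. □

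### A.3 Proof of Theorem 2

The teacher will hide one heavy negative instance among the leaves of a tree whose other leaves are positive. Two standard facts are used.

- *Hoeffding's inequality.* The mean of $k$ independent variables in $[0,1]$ deviates from its expectation by at least $\lambda$ in a given direction with probability at most $e^{-2k\lambda^2}$.
- *Perceptron convergence* [18]. Suppose that finitely many vectors $z_i$, with labels $b_i=\pm1$, satisfy $\|z_i\|\le r$ and $b_i\langle w,z_i\rangle\ge\lambda>0$. Then some sum $w'$ of at most $r^2\|w\|^2/\lambda^2$ vectors $b_iz_i$, repetitions allowed, has $b_i\langle w',z_i\rangle>0$ for all $i$.

**Parameters.** Fix a number of levels $\ell$. Put $N_0=\lfloor1/(5\epsilon)\rfloor$, and write $M_j=N_j/\sigma$. For $j=1,\dots,\ell$ in turn, let

$$k_j=\lfloor\tfrac18\log_2M_{j-1}\rfloor.$$

Let $C_j\subseteq\{0,1\}^{k_j}$ be a maximal set with pairwise Hamming distances at least $k_j/4$, and put $N_j=N_{j-1}|C_j|$.

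By maximality and Hoeffding's inequality, $|C_j|\ge e^{k_j/8}\ge2^{k_j/6}$. Hence $\log_2M_j\ge1.02\log_2M_{j-1}$ whenever $\log_2M_{j-1}\ge200$. Since $M_0\ge1/(10\sigma\epsilon)$, a sufficiently small $c_0$ ensures this growth at every level. It also ensures, for every $\ell$, that

$$\sum_{j=1}^\ell M_{j-1}^{-1/2}\le\frac14,\qquad\sum_{j=1}^\ell e^{-k_j/128}\le\frac18. \tag{5}$$

Write $N=N_\ell$. As $\sigma\ge1/M_0$,

$$N\ge M_0^{\,1.02^\ell-1}. \tag{6}$$

**The hypothesis space.** Let $X=[N_0]\times[16]^{k_1}\times\cdots\times[16]^{k_\ell}$. For $x,t\in X$ put $a_0(x,t)=\mathbf 1\{x_0\ne t_0\}$. For $j\ge1$ let $a_j(x,t)$ be the fraction of positions at which the words $x_j$ and $t_j$ agree. Each $t\in X$ defines an hypothesis by

$$t^+=\{x:\max_{0\le j\le\ell}a_j(x,t)\ge\tfrac14\},\qquad t^-=\{x:\max_{0\le j\le\ell}a_j(x,t)\le\tfrac18\}.$$

The prior is uniform over $t$.

**Its dimension.** For $j\ge1$, we have $a_j(x,t)=\langle\phi(x_j),\phi(t_j)\rangle$, where $\phi$ is the indicator vector of a word's (position, letter) pairs, scaled to unit length.

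Let $S$ be shattered, with $s=|S|\ge2$. The all-negative labelling shows that its members share the same $x_0$. Thus $a_0$ vanishes on $S$ for any hypothesis which makes some member negative.

Let $I\subsetneq S$ have $|I|\ge s/2$, and let $t$ realise it. For some $j\ge1$, at least $s/(2\ell)$ members of $I$ have $a_j\ge1/4$, while all of $S\setminus I$ has $a_j\le1/8$. Apply perceptron convergence to these two groups, with vectors $(\phi(x_j),1)$, $w=(\phi(t_j),-3/16)$ and $\lambda=1/16$. This gives a signed sum $w'$ of at most $530$ of the vectors. The set $J\subseteq S$ on which $w'$ is positive satisfies $J\subseteq I$ and $|J|\ge s/(2\ell)$.

At most $\ell(2s+1)^{530}$ sets $J$ arise in this way. A uniformly random $I$ contains a given one with probability at most $2^{-s/(2\ell)}$. It is a proper subset of size at least $s/2$ with probability at least $1/4$. Therefore

$$2^{s/(2\ell)}\le4\ell(2s+1)^{530},$$

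and so $s=O(\ell\ln2\ell)$. We may thus take $\ell$ of order $d/\ln d$.

**The teacher.** Let $V=[N_0]\times C_1\times\cdots\times C_\ell$, so that $|V|=N$. Each prefix $z=(v_0,\dots,v_{j-1})$, for $1\le j\le\ell$, will have a *table* $b_z$ with $k_j$ rows, columns $0$ and $1$, and entries in $[16]$. For $e\in\{0,1\}^{k_j}$, let $b_z[e]$ be the word which takes column $e_i$ from row $i$. The tables assign to each $v\in V$ the instance

$$y_v=\big(v_0,\ b_{(v_0)}[v_1],\ \dots,\ b_{(v_0,\dots,v_{\ell-1})}[v_\ell]\big).$$

Before the target is drawn, the teacher chooses the following uniformly and independently:

- an index $w\in V$;
- words $x_j^*\in[16]^{k_j}$, giving the instance $x^*=(w_0,x_1^*,\dots,x_\ell^*)$;
- the tables at all prefixes which are not prefixes of $w$.

Given the target $t$, the table at $z=(w_0,\dots,w_{j-1})$ is defined by $b_z[w_j]=x_j^*$ and $b_z[\overline{w_j}]=t_j$, where the bar denotes bitwise complement. Thus $y_w=x^*$.

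Suppose that $t_0=w_0$. Then $y_v\in t^+$ for every $v\ne w$. To see this, let $j$ be the first level at which $v$ and $w$ differ. If $j=0$, then $a_0(y_v,t)=1$. Otherwise $(y_v)_j$ agrees with $t_j$ wherever $v_j$ differs from $w_j$, so $a_j(y_v,t)\ge1/4$.

If $x^*\in t^+$, let $D_t$ be the point mass $\delta_{x^*}$. Otherwise $t_0=w_0$, and we put $D_t=\frac12\delta_{x^*}+\frac12Q_t$, where $Q_t$ is the law of $y_v$ for $v$ uniform on $V\setminus\{w\}$. This $Q_t$ is indeed $D_t$ conditioned on $t^+$. In both cases the generality is at least $1/2$.

**Smoothness.** Fix the teacher's choices and let $t$ vary. If $v_0\ne w_0$, then $y_v$ is fixed. If $v$ first differs from $w$ at level $j\ge1$, then only the $j$th component of $y_v$ varies. So $y_v$ takes at most $16^{k_j}\le M_{j-1}^{1/2}$ values, and there are at most $N/N_{j-1}$ such $v$. Put $f(x)=\max_t\max(D_t(x),Q_t(x))$. By (5),

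$$\sum_xf(x)\le2+\frac N{N-1}\sum_{j=1}^\ell\frac{M_{j-1}^{1/2}}{N_{j-1}}\le2+\frac2\sigma\sum_{j=1}^\ell M_{j-1}^{-1/2}\le\frac1\sigma.$$

The teacher is therefore $\sigma$-smooth, with $\mu$ proportional to $f$.

**The error.** Average over the teacher's choices and the target, conditioning on $t_0=w_0$. This event has probability $1/N_0$. Given $w$, all tables are independent and uniform. Hence $w$ is independent of the tables.

Call $v$ *clear* if, in the table at each of its prefixes, the two columns agree in at most $1/8$ of the rows. By Hoeffding's inequality and (5), a given $v$ is clear with probability at least $7/8$. If $w$ is clear, then $x^*\in t^-$, and the error is

$$\tfrac12\mathbf 1\{y_w\in L(E)\}+\tfrac12\Pr_v\{y_v\notin L(E)\}.$$

Here $E=\langle y_{v^1},\dots,y_{v^m}\rangle$, and $v,v^1,\dots,v^m$ are independent and uniform on $V\setminus\{w\}$.

Draw these indices uniformly from all of $V$ instead, and count the error only on the event $F$ that $v$ and $w$ are distinct, both clear, and absent from $v^1,\dots,v^m$. This can only lower the expectation. Exchanging $v$ and $w$ preserves $F$, $E$ and the joint distribution. The conditional expected error is therefore at least

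$$\tfrac12\Pr\{F,\ y_w\in L(E)\}+\tfrac12\Pr\{F,\ y_w\notin L(E)\}=\tfrac12\Pr(F)\ge\tfrac12\Big(\tfrac34-\tfrac{2m+1}N\Big).$$

For $1\le m\le N/12$ this is at least $1/4$. So some fixed choice of teacher gives $EE(m)\ge1/(4N_0)>\epsilon$. Together with (6) and the choice of $\ell$, this proves the first claim.

**Half-spaces.** Let $p=\lceil\log_22\ell\rceil$. The quantity

$$a_0(x,t)+\sum_{j=1}^\ell a_j(x,t)^p-\tfrac34\,4^{-p}$$

is at least $4^{-p}/4$ on $t^+$ and at most $-4^{-p}/4$ on $t^-$. It is the inner product of

$$\big(1,\ e_{x_0},\ (\phi(x_j)^{\otimes p})_{j\ge1}\big)\quad\text{and}\quad\big(1-\tfrac344^{-p},\ -e_{t_0},\ (\phi(t_j)^{\otimes p})_{j\ge1}\big),$$

where the $e_i$ are standard basis vectors. Both vectors have squared norm at most $\ell+2$. After scaling into the unit ball, each $t$ extends to a half-space with margin $1/(192\ell^3)$.

Keep the same distributions $D_t$. The extension changes a label on the support of $D_t$ only when $x^*$ was unlabelled. The examples then follow $D_t$ or the former $Q_t$, so smoothness is preserved. The error bound used only targets with $x^*\in t^-$, and is also preserved. Taking $\ell=\lfloor(192\gamma)^{-1/3}\rfloor$ completes the proof. □

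### A.4 Proof of Theorem 3

**The hypothesis space.** Put $k=10m$, and let $q$ be large. A *letter* has a *name* in $[q]$ and a *value* in $\mathbb Z_4^k$. Adding a vector to a letter adds it to the value.

A *path* of length $n$, for $0\le n<k$, is a sequence $(a_1,r_1),\dots,(a_n,r_n)$ in which the $a_i$ are letters with distinct names and $r_i\in\{1,2\}$. With $s_j=r_1e_1+\cdots+r_je_j\in\mathbb Z_4^k$, its *words* are

$$W_j=(a_j+s_j,\ a_{j+1}+s_j,\ \dots,\ a_n+s_j),\qquad1\le j\le n.$$

A string of $k$ letters *matches* the path if one of these words is a prefix of it.

An instance is a pair of paths. A pair of strings $(\tau,\tau')$ defines the hypothesis containing those instances whose first path is matched by $\tau$ or whose second is matched by $\tau'$. With probability $1/2$ the target is given by a uniformly random pair of strings. Otherwise it is all of $X$.

**Its dimension.** Fix two paths, and mark the symbols of the second by primes. We claim that the indices $j$ for which $W_j$ has a word of the second path as a prefix form an interval.

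If there are any such indices, the last name of the second path occurs in the first, at a unique position $p$. Let the second path have length $p+o$, and let $c$ be the vector with $a'_{p+o}=a_p+c$. The only word which can be a prefix of $W_j$ is $W'_{j+o}$. It is one exactly when both of the following hold:

1. $j\le p$, $j+o\ge1$, and $a'_{i+o}=a_i+c$ for all $j\le i\le p$;
2. $s_j-s'_{j+o}=c$.

The first condition defines an interval. If the second holds at $j_1<j_2$, then

$$\sum_{j_1<i\le j_2}r_ie_i=\sum_{j_1<i\le j_2}r'_{i+o}e_{i+o}.$$

All coefficients are non-zero, so $o=0$ and $r_i=r'_i$ on this range. The second condition then holds between $j_1$ and $j_2$ as well. This proves the claim.

Now take $s$ paths. If a string matches any of them, then the set of paths which it matches is determined by the longest matched word. As that word ranges over one path, the claim allows at most $2s+1$ such sets. Strings therefore induce at most $1+s(2s+1)$ subsets of the paths.

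Consequently the hypotheses induce at most $(2s^2+s+1)^2+1$ subsets of $s$ instances. For $s=20$ this is less than $2^{20}$.

**The first teacher.** Draw two independent uniform paths of length $k-1$. For $v\in[k]$, let $y_v$ consist of the first $v-1$ steps of the first path and the first $k-v$ steps of the second. Draw $w,v^1,\dots,v^m$ independently and uniformly from $[k]$, and put

$$\theta=\Pr\big\{w\notin\{v^1,\dots,v^m\}\text{ and }y_w\in L(y_{v^1},\dots,y_{v^m})\big\}.$$

Let $D_X$ be uniform on $y_1,\dots,y_k$. Counting only the target $X$, the average expected error is at least $\frac12(1-m/k-\theta)=\frac12(0.9-\theta)$.

**The second teacher.** Choose $w\in[k]$ uniformly, and let $x^*$ consist of independent uniform paths of lengths $w-1$ and $k-w$. Choose $r_w\in\{1,2\}$ uniformly, and an independent fair bit for every name. Call a letter *marked* if the parity of the sum of the coordinates of its value equals the bit of its name.

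Let $w<v\le k$. Let $u=(u_w,\dots,u_{v-1})$ be a string whose names are distinct and do not occur in the first path of $x^*$. Extend that path to length $v-1$ as follows. Put $a_i=u_i-s_w$ for $w\le i<v$. For $i=w+1,\dots,v-1$ in turn, choose the unique $r_i\in\{1,2\}$ for which $a_i+s_i$ is marked. Truncate the second path to length $k-v$, and call the resulting instance $y_v(u)$.

In the extended path, $W_w=u$. Each earlier word begins with a name from the first path of $x^*$, and each later word begins with a marked letter.

For $v<w$, define $y_v(u)$ symmetrically. Extend the second path to length $k-v$, using independent random choices, and truncate the first to length $v-1$. Let $D_X$ give mass $1/2$ to $x^*$ and share the rest equally among all the $y_v(u)$. This distribution is chosen independently of the target.

Call $(\tau,\tau')$ *plain* if each string has distinct names, shares no name with the corresponding path of $x^*$, and begins with a letter which is unmarked for that component. For large $q$, a random pair is plain with probability at least $1/5$, for every $w$.

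A plain target excludes $x^*$. It contains $y_v(u)$ exactly when $u$ is a prefix of the corresponding string. Its examples are therefore uniform on $k-1$ instances, one for each $v\ne w$. Together with $y_w=x^*$, these are the instances $y_v$ formed from two paths of length $k-1$.

Given $w$ and plainness, these two paths are independent and uniform. Indeed, their names are uniform subject to distinctness, and their values are uniform. The bit of a string's first name decides whether its first letter is unmarked. The bits of its later names make the later $r_i$ independent and uniform.

The average expected error is thus at least $\frac12\cdot\frac15\cdot\frac12\theta=\theta/20$. If $\theta\ge0.8$, this is at least $1/25$. Otherwise the first teacher gives at least $1/20$. In either case some fixed $D_X$ attains the bound. □

### A.5 Proof of Theorem 4

**Upper bound.** Let $n$ be the number of indices with $p_i\ge1/m$, or $1$ if there are none. Return the intersection of those $H_1,\dots,H_n$ which contain all the examples.

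If the target is among these $n$ hypotheses, there is no error of commission. Each other $H_i$ causes expected omission at most $Q_T(T\setminus H_i)(1-Q_T(T\setminus H_i))^m\le1/m$. Hence

$$EE(m)\le\frac{n-1}m+\sum_{i>n}p_i=\Phi(m).$$

**Lower bound.** Let $X$ consist of the finite sets of indices together with one further instance $\bot$. Let $H_i=\{x\ne\bot:i\notin x\}$. Fix an index $n$, and put $r_i=\frac14\min(p_i,1/m)$.

Declare each $i\le n$ *light* or *heavy* by an independent fair coin. Let $D_X$ give mass $1/2$ to $\bot$. Otherwise it generates a subset of $[n]$, including each $i$ independently, with probability $r_i$ if $i$ is light and $1/2$ if it is heavy. All generalities lie in $[1/4,1/2]$.

Count errors only when the target $H_t$ has $t\le n$ heavy and the test instance $x$ is not $\bot$. Let $\Lambda$ consist of $t$ and the light indices.

Define a comparison distribution $P$ as follows. Choose $\Lambda\subseteq[n]$ uniformly. Generate $E$ and $x$ as $m+1$ independent subsets of $[n]$, with independent inclusion probabilities $r_i$ on $\Lambda$ and $1/2$ elsewhere. Let $U$ be the set of members of $\Lambda$ which occur in no example.

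For $t\in U$, the true probability of $(t,\Lambda,E,x)$ is $P(\Lambda,E,x)$ multiplied by

$$\frac{p_t}{2(1-r_t)^m}\times\begin{cases}1/(2r_t)&\text{if }t\in x,\\ 1/(2(1-r_t))&\text{if }t\notin x.\end{cases}$$

This factor is at least $1$ in the first case and at least $p_t/4$ in the second. Accepting $x$ is an error in the first case, and rejecting it is an error in the second. So whenever $U\cap x\ne\emptyset$, either decision incurs a total factor of at least $\frac14\sum_{s\in U\setminus x}p_s$. Different indices are independent under $P$. The average expected error is therefore at least

$$\frac14\sum_{s\le n}p_s\;P(s\in U\setminus x)\;P(\text{some }t\ne s\text{ lies in }U\cap x).$$

Now

$$P(s\in U\setminus x)=\tfrac12(1-r_s)^{m+1}\ge\tfrac14,\qquad P(t\in U\cap x)=\tfrac12r_t(1-r_t)^m\ge\tfrac14r_t.$$

Put $\Phi_n=\sum_{i=2}^n\min(p_i,1/m)\le1$. Since $r_1$ is the largest of the $r_i$, the sum of $r_t/4$ over $t\in[n]\setminus\{s\}$ is at least $\Phi_n/16$. Some $t\ne s$ therefore lies in $U\cap x$ with probability at least $1-e^{-\Phi_n/16}\ge\Phi_n/17$.

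The average expected error is thus at least $(\Phi_n/272)\sum_{s\le n}p_s$. For sufficiently large $n$ this is at least $\Phi(m)/300$, and some fixed choice of light and heavy indices attains the bound. □
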